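# Rank Separation in Attention Layers Without Rotational Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** One full-rank attention head can retrieve the nearest neighbor of a query. Amsel, Yehudai and Bruna showed that, on rotationally invariant data in dimension $d$, reaching squared error $\epsilon$ with heads of rank $r$ takes $(d/r)^{\Omega(1/\epsilon)}$ heads. They asked what happens without this symmetry. We remove the assumption and raise the exponent to $\Omega(1/\epsilon^2)$, which is optimal. Our bound places no restriction on the weights. It covers their distribution, tokens with i.i.d. non-Gaussian coordinates, and arbitrary data with near ties after a perturbation of any small size, at any context length. The same theorem gives a distribution on two tokens for which constant error requires $e^{\Omega(d)}$ heads. For discrete tokens, we prove a separation in terms of the total size of the values, valid for arbitrary nonlinear encoders.

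## 1 Introduction

Transformers divide each attention layer into heads, and each head compares tokens through a projection of rank $r$ much smaller than the dimension $d$. A basic question about this design is whether many such heads can stand in for one head of full rank.

Amsel, Yehudai and Bruna [AYB24] gave a negative answer for nearest neighbor retrieval. Their main theorem concerns two random orthonormal tokens and a uniformly random query. It requires $(d/r)^{\Omega(1/\epsilon)}$ heads for squared error $\epsilon$ in high dimension, and exponentially many heads once $\epsilon=O(1/d)$. The proof expands the target and the heads in spherical harmonics, so it depends on the rotational invariance of the data. Going beyond that setting, in particular to discrete data, is posed there as an open problem.

The difficulty comes from the unbounded weights. Showing that each head correlates weakly with the target is not enough, because large weights can amplify small differences between heads. One needs an exact constraint on the whole linear span of the heads. In this paper we obtain such a constraint from differentiation instead of symmetry: the derivatives of a head with respect to a token lie in a small space determined by its key matrix.

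### 1.1 Our Contributions

- In Section 4, we prove that $(d/r)^{\Omega(1/\epsilon^2)}$ heads are necessary whenever the queries are sub-Gaussian, one token contains some continuous noise, and near ties occur at the scale of that noise. The tokens may depend on each other and on the query, and the query may be discrete. Exponentially many heads are already necessary at error of order $1/\sqrt d$.
- In Section 5, we deduce an exponential separation at *constant* error for two unit tokens, again with unrestricted weights. The two exponential bounds of [AYB24] need relative error $O(1/d)$ and $O(1/d^4)$.
- In Section 6, we treat tokens and queries on the Boolean cube. The bound of Section 4 is false there for generalized heads. We prove a substitute for softmax heads whose keys, values and queries are computed by arbitrary encoders.

## 2 Related Work

**Limitations of low-rank attention.** Rank bottlenecks are studied in [BYR+20, SHT23]. The closest work is [AYB24], whose model and target we adopt. Our proofs do not use its lower bounds. Recent bounds on head counts concern retrieval of several items [YJB+26] and Boolean functions [HX26, RST26]. [Opa26] bounds the feature rank of kernel attention on worst-case inputs. These results address other targets or resources.

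**Sums of ridge functions.** Depth separations use the Fourier support of ridge functions [ES16] or their spherical harmonic expansions [Dan17], and [VJOB22] treats non-radial targets. Describing spans of ridge functions through the polynomials that vanish on their directions is classical [LP93]. Oscillating test functions appear in [Sha18, YS19, AYB24], and dimension counting is used to remove weight bounds in [KMS20]. Higher-order score functions are used for learning networks in [JSA15]. Our main new step, Lemma 9, combines these ideas through a decomposition into blocks of coordinates. Section 5 is an analogue for attention of the constant-accuracy depth separation of [SRV24], with a different proof.

**Smoothed and discrete data.** Perturbing arbitrary inputs by noise follows smoothed analysis [ST04]. Section 6 combines Dudley's packing argument [Dud78] with hypercontractivity, as used for one-way communication in [GKK+07].

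## 3 Setting and Notations

**Generalized attention.** The input is a context $X=(x_1,\dots,x_N)\in\mathbb R^{d\times N}$ and a unit query $y\in\mathbb R^d$. As in [AYB24], a generalized layer with $H\ge1$ heads of rank $r$ is
$$\hat f(X,y)=\sum_{h=1}^H V_hX\,\phi_h(K_h^\top X,y).\tag{1}$$
Here $K_h\in\mathbb R^{d\times r}$, $V_h\in\mathbb R^{d\times d}$, and $\phi_h$ is any measurable map into the probability simplex. Softmax and hardmax heads are special cases.

**Nearest neighbor function.** The target $f(X;y)$ is the token with the largest score $\langle x_j,y\rangle$, averaged over ties. For unit tokens this is the Euclidean nearest neighbor.

**Queries.** For $\kappa\ge1$, a random vector $y$ is *$\kappa$-spread* if
$$\mathbb E\langle v,y\rangle^{2\ell}\le(2\ell-1)!!\,(\kappa^2|v|^2/d)^\ell\quad\text{for all $v$ and all integers $\ell\ge1$}.$$
This says that $\sqrt d\,y$ is sub-Gaussian. The uniform laws on the sphere and on $\{\pm d^{-1/2}\}^d$ are $1$-spread.

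**Data distribution.** The Fisher information of an absolutely continuous density $p$ on $\mathbb R$ is $\int (p')^2/p$. The following condition replaces rotational invariance.

**Definition 1.** Let $\kappa\ge1$ and $0<\tau\le1$. The law of $(X,y)$ is *$(\kappa,\tau)$-contested* if it can be generated as follows. A latent variable $\theta$ determines the query, one position in the context, and the tokens at all other positions. The token at the chosen position is
$$x_\circ=a+\sigma Bz.$$
Here $\sigma>0$ and $n\in[d/2,d]$ are fixed, while $a\in\mathbb R^d$ and $B\in\mathbb R^{d\times n}$ are determined by $\theta$, with $\|B\|_{\rm op}\le1$. We require three properties.

1. *Noise.* Given $\theta$, the vector $z$ is centered and $\sigma^2\operatorname{Cov}(z)\preceq\kappa^2I/d$. Either its coordinates are independent with Fisher information at most $1$, or it is uniform on the sphere of radius $\sqrt n$.
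2. *Queries.* Given $B$, the query is $\kappa$-spread.
3. *Ties.* Let $x_*$ be the value of $f$ on the context with $x_\circ$ removed. Define the margin and an event by
$$s=\langle x_\circ-x_*,y\rangle/\sigma,\qquad \mathcal G=\{|B^\top y|\ge1/\kappa,\ |a-x_*|\ge1/\kappa\}.$$
On $\mathcal G$, let $p_\theta$ be the continuous density of $s$ given $\theta$. Then $\mathbb E[p_\theta(0)1_{\mathcal G}]\ge\tau$.

Thus $\tau$ measures how often two distant tokens have scores within the noise level of each other.

## 4 Low-Rank Separation for General Distributions

The full-rank construction of [AYB24] needs no symmetry.

**Fact 2 (Full-Rank Approximation).** If the tokens have finite second moments, then $X\operatorname{softmax}(tX^\top y)\to f(X;y)$ in mean square as $t\to\infty$.

This follows from dominated convergence. Our main result is the corresponding lower bound.

**Theorem 3 (Low-Rank Lower Bound, General Case).** For every $\kappa\ge1$ there are $c,C>0$ with the following property. Let $(X,y)$ be $(\kappa,\tau)$-contested, let $L\ge C/\tau^2$ be an integer, and suppose that
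$$H\le\Big(\frac{cd}{r+L}\Big)^{L}.\tag{2}$$
Then every layer (1) satisfies
$$2\,\mathbb E|f-\hat f|^2\ \ge\ \mathbb E\Big[\Big(\frac1{1+Ls^2}+\frac1{\sqrt L}\Big)|f-\hat f|^2\Big]\ \ge\ \frac{c\,\tau}{\sqrt L}.\tag{3}$$

The proof is in Appendix A. The constants do not depend on $N$, on $\sigma$, or on the weights. Choosing $L$ gives two regimes, with $c',C'$ depending only on $\kappa$.

1. *High-dimensional regime.* If $\epsilon\le c'\tau^2$, error below $\epsilon$ requires $H>(cd/(r+L))^L$ with $L=\lfloor c'\tau^2/\epsilon^2\rfloor$.
2. *High-accuracy regime.* If $d\ge C'/\tau^2$ and $r\le c'd$, error below $c'\tau/\sqrt d$ requires $H>e^{c'd}$. Here we take $L=\lfloor cd/(2e)\rfloor$.

The hypothesis covers the following distributions.

**Proposition 4.** Let $y$ be $\kappa$-spread. Each law below is contested for all sufficiently large $d$.

**(a) Spherical tokens.** The pair $x_1,x_2$ is independent of $y$, and is either a uniform orthonormal pair or two independent uniform unit vectors. The parameters are $(2\kappa,\tau)$ with $\tau$ universal.

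**(b) Independent coordinates.** The entries of $\sqrt d\,X$ are i.i.d. and independent of $y$. Their law $\mu$ has mean $0$ and variance $1$, and dominates a positive multiple of Lebesgue measure on some interval. The parameters and the threshold on $d$ depend only on $\mu$, $\kappa$ and $N\ge2$.

**(c) Perturbations of arbitrary data.** Let $(X^0,y)$ have any joint law, with any $N\ge2$. Let $X=X^0+\sigma Z$, where $Z$ is an independent standard Gaussian matrix and $0<\sigma\le d^{-1/2}$. Suppose that with probability $\tau_0>0$ both of the following hold:

- The two best tokens of $X^0$ are at distance at least $1/2$, and their scores differ by at most $\sigma$.
- The other scores trail the second best by amounts $\gamma_j$ with $\sum_je^{-\gamma_j^2/(2\sigma^2)}\le1/2$.

The parameters are $(4\kappa,\tau_0/30)$, and $d\ge1600$ suffices.

Case (a) contains the distribution of [AYB24]. There we improve the exponent from $1/\epsilon$ to $1/\epsilon^2$, and the threshold for exponential size from $1/d$ to $1/\sqrt d$. Case (b) includes uniform, skewed, heavy-tailed and sparse coordinates. In case (c), the clean tokens may come from a finite vocabulary.

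Condition (2) forces $r\le cd$, and some such restriction is necessary in this generality. A $\kappa$-spread query can lie in a subspace of dimension $\lceil d/\kappa^2\rceil$, and then one head of that rank is exact.

**Proof intuition.** Given $\theta$, the target jumps where the margin crosses zero. The part of this jump at frequencies near $\omega$ has energy of order $p_\theta(0)/\omega$. We show that the span of the heads misses this part when $\omega$ is a large multiple of $\sqrt L$.

To see why, take $2L+1$ disjoint blocks of coordinates. Let $D_b$ differentiate along the query within block $b$, scaled so that it fixes the plane wave of frequency $\omega$. Every term in the expansion of
$$1=\prod_b\big(D_b+(1-D_b)\big)$$
has more than $L$ factors of one kind. Each factor $1-D_b$ is small against the plane wave, by integration by parts. A product of many factors $D_b$ is small on the span of the heads, because a typical query is far from the space containing their derivatives.

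The exponent cannot be improved.

**Fact 5 (Tightness).** In case (b), let $N=2$ and let $\mu$ have bounded support. For fixed $\epsilon\in(0,1)$, all large $d$ and all $r\le d$, error $\epsilon$ is attained with $(Cd/r)^{C/\epsilon^2}$ generalized heads of rank $r$. The constant $C$ depends only on $\mu$.

## 5 Exponential Separation at Constant Error

In the setting of Fact 5, polynomially many heads reach any constant error. However, the weight in (3) shows that the error persists close to the decision boundary. Giving that region constant probability yields a stronger separation.

Let $\mathcal P$ be the law of a uniform orthonormal pair $x_1,x_2$ and an independent uniform unit query. Let $\mathcal P^*$ have density with respect to $\mathcal P$ proportional to
$$1+\frac{\sqrt d}{1+d^2\langle x_1-x_2,y\rangle^2}.\tag{4}$$

**Theorem 6 (Low-Rank Lower Bound, Constant Error).** There is a universal $c>0$ such that, if $1\le r\le cd$ and $H\le e^{cd}$, every layer (1) satisfies $\mathbb E_{\mathcal P^*}|f-\hat f|^2\ge c$.

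The proof is in Appendix B. The target has norm one almost surely, so this is a constant relative error.

## 6 Separation for Discrete Tokens

The noise in Definition 1 cannot be dropped for generalized heads.

**Fact 7.** If the tokens come from a finite set, one generalized head of rank one computes $f$ exactly.

Indeed, a generic linear form is injective on the set, so $\phi$ can recover the whole context.

We therefore return to softmax heads, but allow arbitrary preprocessing. An *encoded head* of rank $r$ with $M$ slots computes
$$\sum_{j=1}^M\frac{e^{\langle k_j(X),q(y)\rangle}}{\sum_{l=1}^Me^{\langle k_l(X),q(y)\rangle}}\;v_j(X).$$
The maps $q,k_j$ into $\mathbb R^r$ and $v_j$ into $\mathbb R^d$ are arbitrary. For example, the keys and values may be produced by a deep network that reads the whole context. The *size* of the head is $\max_{j,X}|v_j(X)|$. A standard head on unit tokens has size at most the operator norm of its combined value and output matrix.

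**Theorem 8 (Low-Rank Lower Bound, Discrete Case).** There are universal $c,C>0$ with the following property. Let $x_1,x_2,y$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. Let $\hat f$ be a sum of encoded heads of rank $r$, each with at most $M$ slots, whose sizes add up to at most $W$. If an integer $L\ge C$ satisfies
$$1\le W\le\Big(\frac{cd}{r(L+\log M)}\Big)^{L/4},$$
then $\mathbb E|f-\hat f|^2\ge c/\sqrt L$.

For fixed $M$ and small fixed $\epsilon$, heads of bounded size must therefore number $(d/r)^{\Omega(1/\epsilon^2)}$ as $d/r\to\infty$. The magnitude and precision of the keys and queries are unrestricted.

**Proof intuition.** Up to error $\delta$, a head distinguishes only $(M/\delta)^{O(r)}$ kinds of queries, however they are encoded. A function that uses so little information about the query correlates weakly with the higher Fourier levels of the target. Appendix C gives the details.

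## 7 Conclusions and Limitations

The weakness of low-rank attention on nearest neighbor retrieval does not depend on rotational symmetry. Diverse queries and noisy near ties are enough.

Our results concern a single attention layer, and we have not optimized constants. On its own distribution and at error $O(1/d)$, the bound of [AYB24] has a better constant in the exponent and covers larger ranks. We do not know whether the bound on the values can be removed from Theorem 8. It is also open whether the conclusion of Theorem 3 holds for all isotropic log-concave token distributions without added noise.

## Appendix A: Proofs from Section 4

Section A.1 states the main lemma, and Sections A.2–A.4 prove it. Sections A.5 and A.6 deduce Theorem 3. Sections A.7 and A.8 prove Proposition 4 and Fact 5.

In Sections A.1–A.6, constants depend only on $\kappa$. The constant $c$ in (2) is chosen last, and the other constants do not depend on it. Since $H\ge1$, condition (2) gives $r+L\le cd$. We set
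$$A=\lceil128\kappa^4\rceil,\qquad m=AL,\qquad \omega=25\kappa\sqrt{2m}.$$
We write $P_{\mathcal U}$ for orthogonal projection onto $\mathcal U$.

### A.1 The Span of the Heads

Condition on $B$, and put $\eta=B^\top y$ and $E_h=\operatorname{range}(B^\top K_h)$. Then $\eta$ is $\kappa$-spread, $|\eta|\le1$, and $\dim E_h\le r$. Given a law for $z$, let $\mathcal S$ be the closed complex span in $L^2(z)$ of the functions
$$(v_0+\langle v,z\rangle)\,e^{i\langle k,z\rangle},\qquad v_0\in\mathbb R,\quad v\in\mathbb R^n,\quad k\in E_1\cup\dots\cup E_H.\tag{5}$$

Trigonometric polynomials are dense in $L^2$ of any finite measure on $E_h$. Apply this to the image on $E_h$ of the law of $z$ weighted by $(v_0+\langle v,z\rangle)^2$. It shows that $\mathcal S$ contains $(v_0+\langle v,z\rangle)\psi(P_{E_h}z)$ for every bounded measurable $\psi$. Hence, given $\theta$, we have $\langle\hat f,u\rangle\in\mathcal S$ for every fixed vector $u$.

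**Lemma 9 (Plane waves).** Assume (2) with $c$ small enough. There is a set $\Gamma\subset\mathbb R^n$ such that
$$\Pr[\,|\eta|\ge1/\kappa,\ \eta\notin\Gamma\,]\le e^{-L}$$
and the following holds. For every $\eta\in\Gamma$, every noise law allowed in Definition 1, and every $\omega\le|\xi|\le2\omega$,
$$\|P_{\mathcal S}\,e^{i\xi\langle\eta,z\rangle}\|\le e^{-L}.$$

We obtain $\Gamma$ from $\{1/\kappa\le|\eta|\le1\}$ by removing three events, each of probability at most $e^{-L}/3$.

### A.2 Two Estimates

If $P$ is an orthogonal projection of rank $k$, then
$$\mathbb E|P\eta|^{2\ell}\le\big(\kappa^2(k+2\ell)/d\big)^\ell.\tag{6}$$
Indeed, for a standard Gaussian vector $g$ we have $(2\ell-1)!!\,|P\eta|^{2\ell}=\mathbb E_g\langle Pg,\eta\rangle^{2\ell}$. Now use the spread condition and $\mathbb E|Pg|^{2\ell}\le(k+2\ell)^\ell$.

**Lemma 10 (Counting).** Fix $A_1\ge1$ and $\beta>0$, and assume (2) with $c$ small enough in terms of them. Let $L<\ell\le A_1L$. Let $T,T'$ be i.i.d. vectors of norm at most one in a finite-dimensional Hilbert space, and let $\mathcal U$ be a fixed subspace. Suppose that
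$$\dim\mathcal U\le Hd\binom{r+\ell-2}{\ell-1},\qquad \mathbb E|\langle T,T'\rangle|^2\le(A_1L/d)^\ell.\tag{7}$$
Then $\Pr[\|P_{\mathcal U}T\|>\beta^L]\le\beta^L$.

*Proof.* Let $\Sigma=\mathbb E\,TT^*$, so that $\|\Sigma\|_F^2=\mathbb E|\langle T,T'\rangle|^2$. The binomial coefficient is at most $(C(r+L)/L)^{\ell-1}$, with $C$ depending on $A_1$. Cauchy–Schwarz, $\ell-1\ge L$ and (2) give
$$\big(\mathbb E\|P_{\mathcal U}T\|^2\big)^2=(\operatorname{tr}P_{\mathcal U}\Sigma)^2\le\dim\mathcal U\cdot\|\Sigma\|_F^2\le HA_1L\Big(\frac{CA_1(r+L)}d\Big)^{\ell-1}\le(C'c)^L.$$
Take $C'c\le\beta^6$ and apply Markov's inequality. ∎

Below, $\beta\le1/200$ is a constant small enough for the stated union bounds.

### A.3 Proof of Lemma 9 for Independent Noise

**Heavy blocks.** Partition the $n$ coordinates into $m$ blocks of size at most $2d/m$. A subscript $b$ denotes restriction to block $b$. Call $b$ *heavy* if $|\eta_b|^2\ge1/(2\kappa^2m)$.

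Suppose that $|\eta|\ge1/\kappa$ and at most $2L$ blocks are heavy. Then some union of $2L$ blocks carries squared norm at least $1/(2\kappa^2)$. By (6) with $\ell=m$, this has probability at most
$$2^m\big(2\kappa^4(4/A+2m/d)\big)^m\le4^{-m}\le e^{-L}/3.$$
We remove this event.

**Derivative spaces.** For a set $S$ of $\ell$ blocks, let $\nabla_S=\bigotimes_{b\in S}\nabla_b$. Let $\mathcal U_S$ be the complex span of all tensors obtained from $\bigotimes_{b\in S}k_b$, with $k\in\bigcup_hE_h$, by replacing one factor with an arbitrary vector of its block. By the product rule, $\nabla_SF$ takes values in $\mathcal U_S$ for every $F$ in (5).

The $\ell-1$ unreplaced factors form a homogeneous polynomial map of degree $\ell-1$ on $E_h$. Its values span at most $\binom{r+\ell-2}{\ell-1}$ dimensions. The block sizes add up to at most $d$, so $\mathcal U_S$ satisfies the first bound in (7).

Let $\hat\eta_b=\eta_b/|\eta_b|$. Put $T_S=\bigotimes_{b\in S}\hat\eta_b$ if all blocks in $S$ are heavy, and $T_S=0$ otherwise. For unit vectors $v_b$ supported on distinct blocks, the arithmetic–geometric mean inequality and (6) give
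$$\mathbb E\prod_{b\in S}\langle\eta,v_b\rangle^2\le(3\kappa^2/d)^\ell.$$
Conditioning on an independent copy $T_S'$, we get $\mathbb E\langle T_S,T_S'\rangle^2\le(6\kappa^4m/d)^\ell$. Apply Lemma 10 and a union bound over at most $2^{AL}$ sets. After removing a second event,
$$\|P_{\mathcal U_S}T_S\|\le\beta^L\quad\text{whenever }L<|S|\le2L+1.\tag{8}$$
Neither removed event depends on the law of $z$.

**Integration by parts.** Fix a remaining $\eta$ and write $e(z)=e^{i\xi\langle\eta,z\rangle}$. Let $F$ be a finite linear combination of the functions (5) with $\|F\|\le1$, and put $\Phi=F\bar e$. It suffices to prove $|\mathbb E\Phi|\le e^{-L}$.

Let $\mu_j$ be the density of $z_j$, and let $\rho_j=-\mu_j'(z_j)/\mu_j(z_j)$. These variables are independent and centered, with second moments at most one. For distinct indices,
$$\mathbb E[\partial_{j_1}\cdots\partial_{j_\ell}\Phi]=\mathbb E[\rho_{j_1}\cdots\rho_{j_\ell}\Phi].$$
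The integrations by parts are valid because $\Phi$ and its derivatives grow at most linearly, while $z_j,\rho_j\in L^2$. Products of the $\rho_j$ over different index sets are orthogonal and have norm at most one. Bessel's inequality therefore gives
$$\|\mathbb E\nabla_S\Phi\|\le1\quad\text{for every set $S$ of blocks}.\tag{9}$$

**The expansion.** Choose a set $\mathcal B$ of $2L+1$ heavy blocks. For $b\in\mathcal B$ define
$$\widetilde\nabla_b=\frac{\nabla_b}{i\xi|\eta_b|},\qquad D_b=\hat\eta_b\cdot\widetilde\nabla_b.$$
By the choice of $\omega$, we have $1/(|\xi||\eta_b|)\le\lambda:=1/25$. Expanding $1=\prod_{b\in\mathcal B}(D_b+(1-D_b))$ gives
$$\mathbb E\Phi=\sum_{S\subseteq\mathcal B}\langle T_S,M_S\rangle,\qquad M_S=\mathbb E\Big[\bar e\,\bigotimes_{b\in S}\widetilde\nabla_b\prod_{b\in\mathcal B\setminus S}(1-D_b)\,F\Big].$$
Differentiation preserves the linear span of (5), so $M_S\in\mathcal U_S$ for nonempty $S$. Substituting $F=e\Phi$ yields
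$$M_S=\mathbb E\Big[\bigotimes_{b\in S}(\hat\eta_b+\widetilde\nabla_b)\prod_{b\in\mathcal B\setminus S}(-D_b)\,\Phi\Big].$$
Expand the tensor product and apply (9) to each term. This gives
$$\|M_S\|\le(1+\lambda)^{|S|}\lambda^{2L+1-|S|}.$$

If $|S|\le L$, then $|\langle T_S,M_S\rangle|\le2^L\lambda^{L+1}$. If $|S|>L$, then (8) gives $|\langle T_S,M_S\rangle|\le2^{2L+1}\beta^L$. Therefore
$$|\mathbb E\Phi|\le2^{2L+1}\max\{2^L25^{-L-1},\ 2^{2L+1}200^{-L}\}\le(8/25)^L\le e^{-L}.\qquad∎$$

### A.4 Proof of Lemma 9 for Spherical Noise

Let $Q_\ell$ be the Gegenbauer polynomial for $\mathbb S^{n-1}$ with $Q_\ell(1)=1$. The harmonics of degree $\ell$ have dimension $n_\ell\le n(n+1)\cdots(n+\ell-1)/\ell!$. For a unit vector $v$, put $Z_\ell^v(z)=\sqrt{n_\ell}\,Q_\ell(\langle v,z\rangle/\sqrt n)$. Let $\varphi_n$ be the characteristic function of one coordinate of a uniform point on $\mathbb S^{n-1}$. We use four classical facts [Mül98; Wat44, Ch. 15].

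- The addition formula gives $\langle Z_\ell^v,Z_\ell^{v'}\rangle=Q_\ell(\langle v,v'\rangle)$.
- Laplace's formula is $Q_\ell(t)=\mathbb E(t+i\sqrt{1-t^2}\,U)^\ell$, where $U$ is a coordinate of a uniform point on $\mathbb S^{n-2}$.
- Plane waves expand as $e^{i\zeta\langle v,z\rangle}=\sum_\ell\alpha_\ell Z_\ell^v$, where
$$\alpha_\ell=\sqrt{n_\ell}\,\frac{(i\zeta\sqrt n)^\ell}{n(n+2)\cdots(n+2\ell-2)}\,\varphi_{n+2\ell}(\zeta\sqrt n).\tag{10}$$
- We have $\varphi_n(t)=\prod_k(1-t^2/j_k^2)$, where the Bessel zeros satisfy $j_k>n/2-1$ and $\sum_kj_k^{-2}=1/(2n)$. Hence $0\le\varphi_n(t)\le e^{-t^2/(2n)}$ for $|t|\le n/2-1$.

**Low and high degrees.** Take $v=\eta/|\eta|$ and $\zeta=\xi|\eta|$, so that $1250L\le\zeta^2\le4\omega^2$. By (10),
$$|\alpha_\ell|^2\le\varphi_{n+2\ell}(\zeta\sqrt n)^2\,\zeta^{2\ell}/\ell!.$$
For small $c$ we have $2L\le n$ and $|\zeta|\sqrt n\le n/2-1$. It follows that
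$$\sum_{\ell\le L}|\alpha_\ell|^2\le e^{-\zeta^2/2}\,4^Le^{\zeta^2/4},\qquad \sum_{\ell>A'L}|\alpha_\ell|^2\le4^{-A'L}e^{4\zeta^2}.$$
For a large constant $A'$, these two sums total at most $e^{-2L}/4$.

**Middle degrees.** Let $L<\ell\le A'L$, and let $\Pi_\ell$ project onto the harmonics of degree $\ell$. By (10), $\Pi_\ell e^{i\langle k,z\rangle}$ is a smooth function of $|k|^2$ times $\Pi_\ell\langle k,z\rangle^\ell$. Differentiating in $k$ shows that $\Pi_\ell\mathcal S$ is contained in
$$\mathcal U_\ell=\operatorname{span}\Big\{\Pi_\ell\big(\langle v',z\rangle\langle k,z\rangle^{\ell-1}\big):v'\in\mathbb R^n,\ k\in\textstyle\bigcup_hE_h\Big\}.$$
This space satisfies the first bound in (7).

Let $T_\ell=Z_\ell^v\,1\{|\eta|\ge1/\kappa\}$. Laplace's formula gives $Q_\ell(t)^2\le2^\ell\big(t^{2\ell}+(\ell/(n-1))^\ell\big)$. With the addition formula and the spread condition, this yields $\mathbb E\langle T_\ell,T'_\ell\rangle^2\le(C\ell/d)^\ell$. By Lemma 10, after removing a third event we have $\|P_{\mathcal U_\ell}T_\ell\|\le\beta^L$ for all middle degrees.

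For $F\in\mathcal S$ with $\|F\|\le1$, we conclude that
$$|\langle F,e^{i\zeta\langle v,z\rangle}\rangle|\le\tfrac12e^{-L}+\beta^L\sum_\ell|\alpha_\ell|\,\|\Pi_\ell F\|\le\tfrac12e^{-L}+\beta^L\le e^{-L}.\qquad∎$$

### A.5 From Plane Waves to the Step Function

Fix $\theta\in\mathcal G$ and write $p=p_\theta$. The margin $s$ is a constant plus $\langle\eta,z\rangle$, and its Fisher information is at most $2\kappa^2$. For independent noise, this holds because its score is $\mathbb E[\sum_j\eta_j\rho_j\mid s]/|\eta|^2$. For spherical noise, a beta integral gives the value $|\eta|^{-2}(n-2)(n-3)/(n(n-5))$ when $n\ge6$.

Applying Cauchy–Schwarz to $p'$ and to $(\sqrt p)'$ gives
$$p\le\kappa,\qquad|\sqrt{p(t)}-\sqrt{p(0)}|\le\kappa\sqrt{|t|}.\tag{11}$$
This uses only $|\eta|\ge1/\kappa$.

**Lemma 11.** Let $w=(1+\omega^2s^2)^{-1}+\omega^{-1}$. There are $c_1,C>0$ such that, if $\theta\in\mathcal G$ and $\eta\in\Gamma$, every $F\in\mathcal S$ satisfies
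$$\mathbb E\big[w\,|1_{s>0}-F|^2\ \big|\ \theta\big]\ge\frac{c_1p(0)}\omega-\frac C{\omega^2}.$$

*Proof.* All expectations are conditional on $\theta$. Fix a smooth probability density $\chi$ supported in $[1,2]$, and let $G(t)=\int\chi(\xi)\sin(\xi t)\,d\xi$. Then $G$ is a Schwartz function, and
$$\int_0^\infty G(t)\,dt=\int\chi(\xi)\xi^{-1}d\xi\ge\tfrac12.$$
Put $g=G(\omega s)$ and $g^\perp=g-P_{\mathcal S}g$. Lemma 9 gives $\|P_{\mathcal S}g\|\le e^{-L}$.

By (11), $|p(t)-p(0)|\le2\kappa\sqrt{p(0)|t|}+\kappa^2|t|$. Since $\omega^2$ is a constant multiple of $L$,
$$\operatorname{Re}\langle1_{s>0},g^\perp\rangle\ge\frac{p(0)}{2\omega}-\frac{C\sqrt{p(0)}}{\omega^{3/2}}-\frac C{\omega^2}-e^{-L}\ge\frac{p(0)}{4\omega}-\frac{C'}{\omega^2}.$$
In the same way,
$$\mathbb E\frac{|g^\perp|^2}w\le2\,\mathbb E\big[G(\omega s)^2(1+\omega^2s^2)\big]+2\omega e^{-2L}\le C\Big(\frac{p(0)}\omega+\frac1{\omega^2}\Big).$$
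Because $F\perp g^\perp$, completing the square gives, for every $t>0$,
$$\mathbb E\big[w|1_{s>0}-F|^2\big]\ge2t\operatorname{Re}\langle1_{s>0},g^\perp\rangle-t^2\,\mathbb E\frac{|g^\perp|^2}w.$$
Take $t$ to be a small constant. ∎

### A.6 Proof of Theorem 3

Fix $\theta\in\mathcal G$ with $\eta\in\Gamma$, and let $u=(a-x_*)/|a-x_*|$. Almost surely,
$$\langle f,u\rangle=\langle x_*,u\rangle+|a-x_*|\,1_{s>0}+\sigma\langle Bz,u\rangle1_{s>0}.$$
The last term has conditional second moment at most $\kappa^2/d$. By Section A.1, the function $F=\langle\hat f-x_*,u\rangle/|a-x_*|$ belongs to $\mathcal S$.

Use $(\alpha+\alpha')^2\ge\alpha^2/2-\alpha'^2$, together with $w\le2$ and $\omega^2\le d$. Lemma 11 then gives
$$\mathbb E\big[w|f-\hat f|^2\mid\theta\big]\ge\frac1{2\kappa^2}\mathbb E\big[w|1_{s>0}-F|^2\mid\theta\big]-\frac{2\kappa^2}d\ge\frac{c_2\,p_\theta(0)}\omega-\frac C{\omega^2}.$$
For all other $\theta$, the left side is nonnegative. Average over $\theta$, using Lemma 9 and $p_\theta\le\kappa$:
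$$\mathbb E\big[w|f-\hat f|^2\big]\ge\frac{c_2(\tau-\kappa e^{-L})}\omega-\frac C{\omega^2}.$$
This is at least $c_3\tau/\sqrt L$ once $L\ge C'/\tau^2$. Since $\omega^2\ge L$, the weight in (3) lies between $w$ and $2$. Taking $c\le c_3$ completes the proof. ∎

### A.7 Proof of Proposition 4

**(a)** Take $\theta=(x_2,y)$, $x_\circ=x_1$, $a=0$ and $\sigma=n^{-1/2}$, with spherical noise. For an orthonormal pair, let $n=d-1$ and let $B$ be an isometry onto $x_2^\perp$, chosen as a function of $x_2$. For independent tokens, let $n=d$ and $B=I$.

With probability at least $3/4$, we have $|\langle x_2,y\rangle|\le2/\sqrt d$. On this event $|\eta|\ge1/2$ for large $d$, and $|a-x_*|=1$. Moreover, $p_\theta(0)$ is at least the minimum of the density of $z_1$ on $[-4,4]$. That minimum is bounded below by a universal constant for large $d$.

**(b)** Write $\mu=\alpha\nu+(1-\alpha)\mu'$, where $\alpha>0$ and $\nu$ is a symmetric $\cos^2$ bump on the given interval. Let $\sigma_0^{-2}<\infty$ be the Fisher information of $\nu$. Let $J$ be the set of coordinates of $x_\circ=x_1$ that are drawn from $\nu$.

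Let $\theta$ consist of $y$, $J$, the coordinates of $x_1$ outside $J$, and the other tokens. Take $B$ to be the projection onto $J$, $a=\mathbb E[x_1\mid\theta]$ and $\sigma=\sigma_0/\sqrt d$. The $z_j$ are independent centered samples from $\nu$, divided by $\sigma_0$. Properties 1 and 2 hold with a constant depending on $\mu$ and $\kappa$.

The variable $|B^\top y|^2$ has mean $\alpha$ and variance at most $\mathbb E\sum_jy_j^4\le3\kappa^4/d$. Hence $\mathcal G_1=\{|B^\top y|^2\ge\alpha/2\}$ has probability $1-o(1)$. Applying the same fact to the other tokens shows that their scores tie with probability $o(1)$. By the law of large numbers, $\min_{j\ge2}|a-x_j|^2\ge1/2$ with probability $1-o(1)$. Since $p_\theta$ is bounded on $\mathcal G_1$ by (11), it remains to bound $\mathbb E[p_\theta(0)1_{\mathcal G_1}]$ from below.

Given $y$, let $q_y$ be the continuous density of $\langle x_1,y\rangle/\sigma$ restricted to the event $\mathcal G_1$. Put $R=2/\sigma_0$ and $\Lambda_y(t)=\int_{-R}^tq_y$. Chebyshev's inequality gives $\mathbb E\Lambda_y(R)\ge1/2$ for large $d$.

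The scores are i.i.d. given $y$. Thus, on $[-R,R]$, the law of $\max_{j\ge2}\langle x_j,y\rangle/\sigma$ dominates $q_y\Lambda_y^{N-2}\,dt$. By Cauchy–Schwarz and Jensen's inequality,
$$\mathbb E[p_\theta(0)1_{\mathcal G_1}]\ge\mathbb E\int_{-R}^Rq_y^2\Lambda_y^{N-2}\ge\frac{2\,\mathbb E\Lambda_y(R)^N}{RN^2}\ge\frac{2^{1-N}}{RN^2}.$$

**(c)** Label the best and second best clean tokens $1$ and $2$. Let $\theta$ consist of $X^0$, $y$, and all noise columns except $Z_1$. Take $a=x_1^0$ and $B=I$.

Condition on clean data satisfying the hypothesis, and let $u$ be the unit vector along $x_1^0-x_2^0$. With probability at least $0.3$, we have $\langle Z_2,y\rangle\in[0,1]$ and $|\langle Z_2,u\rangle|\le10$. Independently, with probability at least $1/2$, every remaining token has $\sigma\langle Z_j,y\rangle<\gamma_j$.

On these events, $x_*=x_2$ and $|a-x_*|\ge1/2-10\sigma\ge1/4$. Given $\theta$, the margin is Gaussian with variance one and mean in $[-1,1]$, so $p_\theta(0)\ge0.24$. Finally, $0.3\cdot0.5\cdot0.24>1/30$. ∎

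### A.8 Proof of Fact 5

Let $t=\sqrt{d/2}\,\langle x_1-x_2,y\rangle$, so that
$$f=\tfrac12(x_1+x_2)+\tfrac12(x_1-x_2)\operatorname{sign}t.$$
Since $\mathbb E\sum_jy_j^4\to0$, the variable $t$ converges in law to a standard Gaussian. It is also uniformly sub-Gaussian.

Let $\pi$ be the degree-$\ell$ Hermite truncation of the sign function. Its Gaussian squared error is $O(\ell^{-1/2})$, because the squared Hermite coefficients are the Taylor coefficients of $\frac2\pi\arcsin$. As $|x_1-x_2|$ is bounded, replacing $\operatorname{sign}t$ by $\pi(t)$ gives error at most $\epsilon$ for some $\ell=O(\epsilon^{-2})$ and all large $d$.

We can write $\pi(t)=\sum_h\psi_h(K_h^\top(x_1-x_2),y)$ with at most $(4ed/r)^\ell$ bounded terms.

- If $r\ge\ell$, split the coordinates into at most $4d\ell/r$ groups of size at most $\lfloor r/\ell\rfloor$. Use one term for each union of $\ell$ groups. Every monomial is supported in such a union.
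- If $r<\ell$, choose at most $\binom{d+\ell}\ell\le(2ed/r)^\ell$ linear forms whose powers span the polynomials of degree at most $\ell$.

Choose $t_h>\sup|\psi_h|$, and set $V_h=t_hI$ and $\phi_h=\frac12(1+\psi_h/t_h,\ 1-\psi_h/t_h)$. One more head, with uniform weights and value matrix $(1-\sum_ht_h)I$, corrects the coefficient of $x_1+x_2$. ∎

## Appendix B: Proofs from Section 5

Apply Theorem 3 to $\mathcal P$ using Proposition 4(a), and call the resulting constant $c_0$. Take $L=\lfloor c_0d/(2e)\rfloor$. Condition (2) holds whenever $r\le L$ and $H\le e^L$. For small $c$, the hypotheses of Theorem 6 imply both inequalities and force $d$ to be large.

Here $s=\sqrt{d-1}\,\langle x_1-x_2,y\rangle$. Thus the weight in (3) is at most $C/\sqrt d$ times the function (4), which we denote by $\varrho$. Theorem 3 gives $\mathbb E_{\mathcal P}[\varrho\,|f-\hat f|^2]\ge c'$.

Under $\mathcal P$, the variable $\langle x_1-x_2,y\rangle$ is $\sqrt2$ times a coordinate of a uniform unit vector, so its density is at most $C\sqrt d$. Hence
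$$\mathbb E_{\mathcal P}\varrho\le1+Cd\int_{\mathbb R}\frac{dt}{1+d^2t^2}=1+C\pi.$$
Dividing by this normalization proves Theorem 6. ∎

## Appendix C: Proofs from Section 6

We use two results from [OD14, Sections 9.5 and 5.3].

- A polynomial $g$ of degree at most $k$ on the cube satisfies $\|g\|_p\le(p-1)^{k/2}\|g\|_2$ for $p\ge2$.
- For odd $k\le n$ and odd $n$, the Fourier weight of $\mathrm{Maj}_n$ at level $k$ is at least $c_1k^{-3/2}$, with $c_1>0$ universal.

Put $\gamma=r(L+\log M)/d$. The hypothesis of Theorem 8 gives $\gamma\le c$ and $W\le(c/\gamma)^{L/4}$.

### C.1 Reduction to Majority

Condition on $x_1+x_2$. This determines the set $J$ of coordinates where the tokens differ. With probability at least $1/4$, its size $n$ is odd and at least $d/4$. Fix such an outcome, and condition also on the query outside $J$.

We now have $x_1-x_2=2x/\sqrt d$ with $x$ uniform on $\{\pm1\}^J$. From here on, $y$ denotes the vector of signs of the query on $J$. With $u=x/\sqrt n$,
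$$\langle f,u\rangle=\sqrt{n/d}\;\operatorname{sign}\langle x,y\rangle.$$
For odd $k\in[L,2L]$, define the orthonormal functions
$$g_k(x,y)=\binom nk^{-1/2}\sum_{S\subseteq J,\ |S|=k}\ \prod_{j\in S}x_jy_j.$$
Majority is symmetric, so $\mathbb E[\operatorname{sign}\langle x,y\rangle\,g_k]^2$ equals its Fourier weight at level $k$. Hence
$$\big|\mathbb E[\langle f,u\rangle g_k]\big|\ge c_2L^{-3/4}.\tag{12}$$

### C.2 Covering the Queries

Softmax weights are the probabilities of attaining the maximum after independent standard Gumbel variables are added to the scores. An encoded head is therefore an average of maps $v_{j(x,q(y))}(x)$, where $j(x,q)$ is the first maximizer of $\langle k_j(x),q\rangle+b_j$ for fixed biases $b_j$. Fix these biases and let $0<\delta<1$.

Take a maximal family $q_1,\dots,q_{\mathcal N}$ such that the functions $j(\cdot,q_a)$ pairwise disagree with probability greater than $\delta$. We claim that
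$$\log\mathcal N\le2r\log(6eM^2/\delta).\tag{13}$$

We may assume $\log\mathcal N\ge r$. By a union bound, some sample of $n_0=\lceil2\delta^{-1}\log\mathcal N\rceil$ points $x$ distinguishes all these functions. Their values on the sample are determined by the signs of at most $n_0M^2$ affine functions of $q\in\mathbb R^r$.

Any $K\ge r$ affine functions on $\mathbb R^r$ have at most $\sum_{l\le r}2^l\binom Kl\le(2eK/r)^r$ sign patterns, counting zeros. So $t=\mathcal N^{1/r}$ satisfies
$$t\le(6eM^2/\delta)\log t\le(6eM^2/\delta)\sqrt t,$$
which proves (13).

### C.3 Proof of Theorem 8

Take $\delta=\gamma^L$, so that (13) gives $\log\mathcal N\le Cd\gamma\log(1/\gamma)$. For a head of size one, put $\Psi_q(x)=\langle v_{j(x,q)}(x),u\rangle\in[-1,1]$.

By maximality, each $q(y)$ can be replaced by some $q_a$ at a cost of at most $2\sqrt\delta$ in $L^2$. Let $\Psi^{=k}$ denote the level-$k$ Fourier part of $\Psi$. Then
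$$\big|\mathbb E[\Psi_{q(y)}(x)g_k]\big|\le2\sqrt\delta+\binom nk^{-1/2}\,\mathbb E_y\max_a|\Psi_{q_a}^{=k}(y)|\le2\sqrt\delta+(k/n)^{k/2}\mathcal N^{1/p}(p-1)^{k/2}.$$
Choose $p=2+k^{-1}\log\mathcal N$. For small $c$, the right side is at most
$$2\gamma^{L/2}+\Big(\frac{e^2(k+\log\mathcal N)}n\Big)^{k/2}\le3\big(C\gamma\log(1/\gamma)\big)^{L/2}.$$

Average over the biases and sum over the heads. Since $\gamma\log^2(1/\gamma)\le1$, we obtain for small $c$
$$\big|\mathbb E[\langle\hat f,u\rangle g_k]\big|\le3W\big(C\gamma\log(1/\gamma)\big)^{L/2}\le3(cC^2)^{L/4}\le e^{-L}.$$
For large $L$, this is at most half the bound in (12). There are at least $L/2$ odd integers in $[L,2L]$, so Bessel's inequality gives conditional error at least $c_2^2/(8\sqrt L)$. The outcomes fixed in Section C.1 have probability at least $1/4$, and the theorem follows. ∎
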